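# Linear codes for high noise need long lists, and how long depends on the field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the list size that $\mathbb F_q$-linear codes need at radius $1-\varepsilon$ when $1/\varepsilon\lesssim q\le 1/\varepsilon^2$. In this range random nonlinear codes have list size $\widetilde O(1/\varepsilon)$, while Rudra and Wootters obtained $O(1/\varepsilon^2)$ for linear codes and left the gap open.

We show that the best list size of linear codes of growing dimension is governed by a point–line incidence problem in $\mathbb F_q^2$. It is $\Omega(1/(q\varepsilon^3))$ over every field. Over prime fields this is tight, by the recent Szemerédi–Trotter theorem for those fields. When $\mathbb F_q$ has a subfield of size $10\varepsilon q$, the answer is $\Theta(1/\varepsilon^2)$ instead.

We then show that these list sizes are attained close to capacity. If $q=\Theta(\varepsilon^{-b})$ for a fixed $1<b<2$ and $\varepsilon$ is small, then long random linear codes attain them, up to constant factors, at any fixed fraction below one of the capacity.

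## 1 Introduction

A code is list decodable [Eli57, Woz58] if no Hamming ball of a given radius contains many codewords. We consider the high-noise radius $1-\varepsilon$ over an alphabet of size $q>1/\varepsilon$. The best possible rate, or *capacity*, is
$$R^*=\frac1{\ln q}\left(\varepsilon\ln(\varepsilon q)+(1-\varepsilon)\ln\frac{1-\varepsilon}{1-1/q}\right).$$
A random code of rate $R^*-1/L$ has list size $L$ [Eli91]. If $q=\Theta(\varepsilon^{-b})$ with $b>1$, then $R^*=\Theta(\varepsilon)$, so lists of size $O(1/\varepsilon)$ suffice at 99% of capacity.

Rudra and Wootters [RW14] showed that random *linear* codes come within polylogarithmic factors of this rate. Their list size is $O(1/\varepsilon)$ when $q\gtrsim1/\varepsilon^2$, but only $O(1/\varepsilon^2)$ when $1/\varepsilon\le q\le1/\varepsilon^2$. They suspected that the second bound is weak, and asked for the gap to be resolved.

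**The cost of linearity.** In [RW14] a random linear code is treated as a random puncturing of the Hadamard code. The list size comes from a parameter $\mathcal E$, which measures the expected pluralities of the worst list, and $\mathcal E$ is estimated with the Johnson bound. That bound sees only the size of the field. We ask whether the true answer sees more.

**Question 1.** *What is the smallest list size that linear codes of growing dimension can have at radius $1-\varepsilon$? Can it be very different for two fields of about the same size?*

**The cost of rate.** Question 1 allows the rate to be tiny. One might expect to pay in list size as the rate rises.

**Question 2.** *Can that list size be attained, up to a constant factor, at 99% of capacity?*

**Our results.** Let $K_q(T)$ be the largest number of points of $\mathbb F_q^2$ that can each lie on at least $T$ lines from a family of at most $q$ lines. For $\varepsilon q$ above an absolute constant, we show that the list size in Question 1 lies between
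$$\tfrac18K_q(10\varepsilon q)\qquad\text{and}\qquad 3K_q(\varepsilon q/400).$$
For $q\le1/\varepsilon^2$ this gives $\Theta(1/(q\varepsilon^3))$ over prime fields, and $\Theta(1/\varepsilon^2)$ over fields with a subfield of size $10\varepsilon q$.

We answer Question 2 positively for both kinds of field, when $q=\Theta(\varepsilon^{-b})$ with $1<b<2$ fixed and $\varepsilon$ small. For example, take $\varepsilon=q^{-2/3}/10$ and 99% of capacity. Nonlinear codes achieve list size $O(\varepsilon^{-1})$. The best linear codes have list size $\Theta(\varepsilon^{-3/2})$ if $q$ is a prime, and $\Theta(\varepsilon^{-2})$ if $q$ is a cube.

**Relationship to earlier work.** For fixed $q$ and fixed radius, the list size of random linear codes is well understood as the gap $\Delta=R^*-R$ tends to zero [GHK11, GLS26, YZ26, Sil26]. For growing $q$, Kumar and Mon [KM26] prove the bound $O(q/\Delta)$, and Yuan and Zhu [YZ26] prove $O(q/(\Delta\ln q))$. At a fixed fraction of capacity with $1<b<2$, our upper bound improves on these by a polynomial factor over every field.

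The closest lower bound is due to Epelbaum, Leonov and Mosheiff [ELM26]. In a range of parameters overlapping ours, they show that *random* linear codes with list size $L$ need a gap $\Delta=\Omega(1/q)$, far more than $1/L$. Below our thresholds, *no* family of linear codes has positive rate. Other separations between linear and nonlinear codes concern code size over very large alphabets [GST21], and list recovery [LS25].

The planar configurations that we use are classical. Goldreich, Rubinfeld and Sudan [GRS00] used a grid to obtain lists of size $\Omega(1/(q\varepsilon^3))$ for degree-one polynomials over a prime field. Alon et al. [ADMPT99] used grids and subfields as bad inputs for linear hashing. List decoding, hashing and Furstenberg sets are also studied together in [KM26]. The incidence theorem is due to Lewko [Lew26] and, independently, Miao and Xie [MX26]. Our contributions are the two-way reduction between the plane and linear codes of large dimension, and the proof that the planar bound persists near capacity.

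### 1.1 Approach and organization

As in [RW14], we first understand the Hadamard code and then control the effect of puncturing. Incidence geometry replaces the Johnson bound in the first step. A decomposition of the list into affinely independent sets replaces chaining in the second.

Section 2 fixes terminology and Section 3 outlines the argument. Section 4 states the main theorems and their consequences. Sections 5 and 6 contain the proofs, and Section 7 concludes.

## 2 Preliminaries

A linear code with columns $g_1,\dots,g_n\in\mathbb F_q^k$ encodes a message $x\in\mathbb F_q^k$ as $c(x)=(\langle g_j,x\rangle)_{j\le n}$. It is **$(1-\varepsilon,L)$-list decodable** if, for every $z\in\mathbb F_q^n$, at most $L$ codewords agree with $z$ in at least $\varepsilon n$ positions.

A **random linear code** of rate $R\in(0,1)$ has $k=\lfloor Rn\rfloor$ and independent uniform columns. "With high probability" refers to $n\to\infty$ with $q,\varepsilon,R$ fixed. With high probability such a code has dimension $k$.

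### 2.1 Notation

A **flat** is an affine subspace. Its **rank** is its dimension plus one, and the empty flat has rank $0$. "Independent" and "span" are meant in the affine sense, and $\operatorname{aff}X$ is the span of $X$.

Given a received word $z$, put
$$H_j=\{x:\langle g_j,x\rangle=z_j\}.$$
We write $\mathbb E_j$ and $\mathbb P_j$ for a uniform $j\in[n]$. An **$\varepsilon$-list** is a set of messages $x$, each with $\mathbb P_j\{x\in H_j\}\ge\varepsilon$.

The letter $H$ denotes the zero set of a uniformly random affine function on $\mathbb F_q^k$. The points of an independent set lie in $H$ independently, each with probability $1/q$. For any function $F$ on sets,
$$q\,\mathbb E_HF(H)=\mathbb E_{u\in\mathbb F_q^k}\sum_{v\in\mathbb F_q}F(\{x:\langle u,x\rangle=v\}).$$

The symbols $\lesssim,\gtrsim$ hide absolute constants. We use the following theorem only to evaluate $K_q$ for prime $q$.

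**Theorem 1** ([Lew26, Theorem 1]). *For $p$ prime, $N$ points and $N'$ lines in $\mathbb F_p^2$ have at most $3(NN')^{2/3}+N+N'+NN'/p$ incidences.*

## 3 Technical overview

A received word for the two-dimensional Hadamard code is essentially a choice of one line in each direction. Its list consists of the points on many of these lines. In any linear code of large dimension, a suitable random two-dimensional subcode looks like that Hadamard code. This gives the lower bound.

For the converse, we project a list at random to the plane. This shows that if a list is much larger than $K_q$ allows, then half of its points are seldom in a hyperplane that is rich in points of that half.

It remains to pass from the uniform hyperplane $H$ to the hyperplanes $H_j$ of the code. On a flat of dimension $d$, the columns of a random linear code have relative entropy at most about $dR\ln q$ from uniform. We may therefore change measure at that price. At a tiny rate the price is negligible.

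Near capacity we can afford about $R\ln q$ per point of the list, and no more. We peel the list into independent sets with nested spans, and group together sets of nearly equal size. If a group $G$ consists of $M$ sets of size about $d$, we change measure with the test function $\theta|G\cap H|/M$, where $\theta\approx\ln(\varepsilon q)$. This charges each point an agreement of $R\ln q/\theta$, which is just below $\varepsilon$.

The difficulty is the exponential moment of the test function, which could be dominated by rare hyperplanes containing much of $G$. We show that such a hyperplane either contains many long independent tuples, or contains many triples from a small fixed family. Both events are rare enough. Rich lines would defeat this argument, so we first show that they cover few points of the list.

## 4 Main theorems

Our first theorem reduces Question 1 to the plane.

**Theorem 2.** *Let $q$ be a prime power and let $16000/q\le\varepsilon<1$.*

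1. *Every linear code over $\mathbb F_q$ of dimension at least $4/\varepsilon^2+4$ has at least $K_q(10\varepsilon q)/8$ codewords in some ball of radius $1-\varepsilon$.*
2. *For some $R=R(q,\varepsilon)>0$, a random linear code of rate $R$ is $(1-\varepsilon,\,3K_q(\varepsilon q/400))$-list decodable with high probability.*

The second carries the upper bound close to capacity.

**Theorem 3.** *For every $\gamma\in(0,1)$ there are $A$ and $q_0$ such that the following holds. Let $q\ge q_0$ be a prime power, and suppose that*
$$\ln^Aq\le\varepsilon q\le\sqrt q .$$
*Then a random linear code over $\mathbb F_q$ of rate $(1-\gamma)R^*$ is, with high probability, $(1-\varepsilon,L)$-list decodable for*
$$L=3K_q\!\left(\frac{\gamma\varepsilon q}{3200}\right)+\frac{\ln^9q}{\varepsilon}.$$

### 4.1 Consequences: prime fields, and fields with subfields

The following estimates are standard, given Theorem 1. They are proved in Appendix A.

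**Proposition 1.** *Let $2\le T\le q/4$.*

1. *For every $q$, we have $q^2/(128T^3)\le K_q(T)\le2q^2/T^2$.*
2. *If $q$ is prime and $T\le\sqrt q$, then $K_q(T)\lesssim q^2/T^3$.*
3. *If $\mathbb F_q$ has a subfield of size $s$, then $K_q(s)\ge q^2/s^2$.*

Let $L^*(q,\varepsilon)$ be the least $L$ for which there are $(1-\varepsilon,L)$-list decodable linear codes over $\mathbb F_q$ of arbitrarily large dimension. Substituting Proposition 1 into the two theorems gives the following.

**Corollary 1** (Any rate). *Suppose that $16000/\varepsilon\le q\le1/\varepsilon^2$. Then, with absolute constants,*
$$\frac1{q\varepsilon^3}\lesssim L^*(q,\varepsilon)\lesssim\frac1{\varepsilon^2}.$$
*The lower bound is tight if $q$ is prime. The upper bound is tight if $\mathbb F_q$ has a subfield of size $10\varepsilon q$.*

**Corollary 2** (Near capacity). *Fix $1<b<2$ and $\gamma\in(0,1)$. Let $q=\Theta(\varepsilon^{-b})$, with $\varepsilon$ sufficiently small. With high probability, a random linear code of rate $(1-\gamma)R^*$ has list size $O(\gamma^{-2}\varepsilon^{-2})$ at radius $1-\varepsilon$. If $q$ is prime, it has list size $O(\gamma^{-3}/(q\varepsilon^3))$.*

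In Corollary 2 we have $\varepsilon q=\Theta(q^{1-1/b})$ with $0<1-1/b<1/2$. So Theorem 3 applies, and its term $\ln^9(q)/\varepsilon$ is of lower order. Figure 1 collects the bounds.

| Codes | Field | Rate | List size | Source |
|---|---|---|---|---|
| random nonlinear | any | $(1-\gamma)R^*$ | $O(\varepsilon^{-1})$ | [Eli91] |
| random linear | any | $R^*/\mathrm{polylog}(1/\varepsilon)$ | $O(\varepsilon^{-2})$ | [RW14] |
| random linear | any | $(1-\gamma)R^*$ | $O(\varepsilon^{-1-b}/\ln q)$ | [YZ26] |
| random linear | any | $(1-\gamma)R^*$ | $O(\varepsilon^{-2})$ | Cor. 2 |
| random linear | prime | $(1-\gamma)R^*$ | $O(\varepsilon^{b-3})$ | Cor. 2 |
| all linear | any | any positive | $\Omega(\varepsilon^{b-3})$ | Cor. 1 |
| all linear | subfield of size $10\varepsilon q$ | any positive | $\Omega(\varepsilon^{-2})$ | Cor. 1 |

*Figure 1: List sizes of long codes at radius $1-\varepsilon$, for $q=\Theta(\varepsilon^{-b})$ and $1<b<2$. Constants may depend on $b$ and $\gamma$.*

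**Remark 1.** It is asked in [ELM26] whether a gap $\Delta=O(L^{-1/2})$ suffices for random linear codes, uniformly in $q$ and the radius. The lower bound proved there is $\Omega(L^{-1/2}/\ln L)$. Take $q=s^3$ and $\varepsilon=s/(10q)$ in Corollary 1. For some $L=\Theta(\varepsilon^{-2})$ no positive rate is possible, so the gap is all of $R^*=\Theta(L^{-1/2})$. Thus the proposed bound would be best possible.

### 4.2 Small alphabets

The same method shows that the list size in [RW14] is also optimal when the agreement is very close to $1/q$. The proof is in Appendix B.

**Proposition 2.** *There is an absolute constant $c>0$ such that the following holds for every prime power $q$ and every $0<\delta\le cq^{-3/2}$. Each linear code over $\mathbb F_q$ of sufficiently large dimension has at least $c/\delta^2$ codewords in some ball of radius $1-1/q-\delta$.*

For comparison, the bound of [GV10] for general codes is $\Omega(1/(q^5\delta^2))$.

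## 5 Proof of Theorem 2: reduction to the plane

### 5.1 Every linear code inherits the lists of the Hadamard code

**Lemma 1.** *Let $\alpha,\delta>0$, let $\phi:\mathbb F_q^t\to\mathbb F_q$, and let $P\subseteq\mathbb F_q^t$. Suppose that every $y\in P$ satisfies*
$$\mathbb P_{a\in\mathbb F_q^t}\{\langle a,y\rangle=\phi(a)\}\ge\alpha+\delta .$$
*Then every linear code of dimension at least $4/\delta^2+t+2$ has at least $|P|/2$ codewords in some ball of radius $1-\alpha$.*

*Proof.* Let $\omega=\delta^2/4$, and regard the columns as linear forms on the message space. Suppose more than $\omega n$ of them are nonzero multiples of one nonzero form. Then restrict the message space to the kernel of that form, and repeat. Each step creates more than $\omega n$ new zero columns, so there are at most $1/\omega$ steps. We end with a message space $W$ of dimension at least $t+2$, on which every class of proportional nonzero columns has size at most $\omega n$.

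Let $\psi:\mathbb F_q^t\to W$ be a uniformly random linear map. Define $a_j$ by $\langle a_j,y\rangle=\langle g_j,\psi y\rangle$. Put $z_j=0$ if $g_j$ vanishes on $W$, and $z_j=\phi(a_j)$ otherwise. For nonzero columns the $a_j$ are uniform, and two of them from different classes are independent.

Fix $y\in P$. The fractional agreement of $c(\psi y)$ with $z$ has mean at least $\alpha+\delta$ and variance at most $\omega$. It is therefore below $\alpha$ with probability at most $1/4$. Also, $\psi$ fails to be injective with probability at most $q^{t-\dim W}\le1/4$. So some injective $\psi$ works for at least half of $P$. ∎

*Proof of Theorem 2, part 1.* Take at most $q$ lines, and $K_q(10\varepsilon q)$ points that each lie on at least $10\varepsilon q$ of them. We first make the directions distinct.

Pass to the projective plane, choose a uniformly random line $\ell_\infty$, and order the given lines at random. Discard a line if an earlier line meets it on $\ell_\infty$. A fixed point is on $\ell_\infty$ with probability at most $1/q$, so each line is discarded with probability at most $1/2$. By Markov's inequality, a given point loses more than $3/4$ of its lines with probability at most $2/3$.

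Since $1/3-1/q\ge1/4$, in some outcome a quarter of the points are off $\ell_\infty$ and keep at least $2.5\varepsilon q$ lines. Call this set of points $P$, and identify the complement of $\ell_\infty$ with $\mathbb F_q^2$. No two of the remaining lines are parallel.

Put $\phi(a)=v$ if some remaining line has equation $\langle a,\cdot\rangle=v$, and $\phi(a)=0$ otherwise. Each $y\in P$ satisfies $\langle a,y\rangle=\phi(a)$ for at least $2.5\varepsilon q(q-1)\ge2\varepsilon q^2$ vectors $a$. Apply Lemma 1 with $t=2$ and $\alpha=\delta=\varepsilon$. ∎

### 5.2 Large sets are seldom in rich hyperplanes

**Lemma 2.** *Let $k\ge2$ and $\beta\ge80/q$. Let $\Lambda_0\subseteq\mathbb F_q^k$ be a set of size $L_0\ge1$, where $3K_q(\beta q/2)\le L_0\le q^2/20$, and put $m=40\beta L_0$. Then there is $\Lambda\subseteq\Lambda_0$ with $|\Lambda|\ge L_0/2$ and*
$$q\,\mathbb E_H\Big[|\Lambda\cap H|\,\mathbf 1_{|\Lambda\cap H|>m}\Big]\le2\beta L_0 .$$

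*Proof.* Each hyperplane has weight $\nu=(q-1)/q^k\le\beta$ in $q\,\mathbb E_H$, and the whole space has weight $q^{-k}\le\beta$.

We build a family $\mathcal F$ of hyperplanes greedily. The *load* of a point is $\nu$ times the number of members of $\mathcal F$ containing it. A point of $\Lambda_0$ is *saturated* if its load is at least $\beta$. While some hyperplane outside $\mathcal F$ contains more than $m$ unsaturated points, add it to $\mathcal F$.

Let $\Lambda$ be the set of points that are unsaturated at the end. Every hyperplane with more than $m$ points of $\Lambda$ is in $\mathcal F$, and the loads in $\Lambda$ are below $\beta$. This proves the displayed inequality.

It remains to bound the number of saturated points. The steps taken while a point is unsaturated give it a load of at most $2\beta$. Hence $\nu|\mathcal F|m\le2\beta L_0$, that is, $\nu|\mathcal F|\le1/20$.

Let $\pi:\mathbb F_q^k\to\mathbb F_q^2$ be a uniformly random linear map, and let $\mathcal L$ be the set of lines whose preimage is in $\mathcal F$. Fix one normal vector $a$ for each of the $q+1$ directions. The vectors $\pi^Ta$ are uniform and pairwise independent. For a saturated point $x$, each of the following events has probability at most $1/20$.

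- *$|\mathcal L|>q$.* Indeed, $\mathbb E|\mathcal L|=(q+1)\nu|\mathcal F|$.
- *$\pi x$ lies on fewer than $\beta q/2$ lines of $\mathcal L$.* The number of such lines is a sum of pairwise independent indicators with mean at least $\beta q$. Chebyshev's inequality gives the bound $4/(\beta q)$.
- *$\pi x=\pi x'$ for some other $x'\in\Lambda_0$.* This has probability at most $L_0/q^2$.

So there are at most $\frac{20}{17}K_q(\beta q/2)\le L_0/2$ saturated points. ∎

### 5.3 Changing measure

For a linear subspace $W\subseteq\mathbb F_q^k$, let $\tau_W$ be the distribution of the restriction of $\langle g_j,\cdot\rangle$ to $W$, for uniform $j$. Call the code **$(\kappa,D)$-spread** if
$$\mathrm{KL}(\tau_W\,\|\,\text{uniform})\le\kappa\dim W\qquad\text{whenever }\dim W\le D,$$
where relative entropy is in nats. The first part of the next lemma is the usual first-moment bound for local properties, as in [MRRSW20].

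**Lemma 3.** *Fix $D$ and $\kappa>R\ln q$. A random linear code of rate $R$ is $(\kappa,D)$-spread with high probability.*

*In a $(\kappa,D)$-spread code, let $z$ be any received word, $V$ a nonempty flat of dimension at most $D$, and $f\ge0$ a function on subsets of $V$. Then*
$$\mathbb E_jf(V\cap H_j)\le\kappa\dim V+q\,\mathbb E_H\big[e^{f(V\cap H)}-1\big],\tag{1}$$
$$\mathbb E_jf(V\cap H_j)\le\kappa\dim V+\ln q+\ln\mathbb E_He^{f(V\cap H)}.\tag{2}$$

*Proof.* By the method of types [CT06, Theorem 11.2.1], a fixed $W$ of dimension $d\ge1$ violates the condition with probability at most $(n+1)^{q^d}e^{-\kappa dn}$. There are at most $e^{dnR\ln q}$ such subspaces, so a union bound proves the first claim.

For the second, let $W$ be the direction space of $V$, and put
$$F(u)=\max_{v\in\mathbb F_q}f\big(\{x\in V:\langle u,x\rangle=v\}\big).$$
This depends only on the restriction of $u$ to $W$. The Gibbs variational inequality gives
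$$\mathbb E_jf(V\cap H_j)\le\mathbb E_jF(g_j)\le\kappa\dim W+\ln\mathbb E_ue^{F(u)}.$$
Bounding the maximum of the nonnegative terms $e^f-1$ by their sum, we get $\mathbb E_ue^{F(u)}\le1+q\,\mathbb E_H[e^{f(V\cap H)}-1]$. Both inequalities follow. ∎

*Proof of Theorem 2, part 2.* Put $\beta=\varepsilon/200$ and $L_0=3K_q(\beta q/2)+1$. Proposition 1 gives $L_0\le q^2/20$. Put $\kappa=\varepsilon/(2L_0)$ and take $R<\kappa/\ln q$, so that the code is $(\kappa,L_0)$-spread with high probability.

Suppose it has an $\varepsilon$-list of size $L_0$. Let $\Lambda$ and $m$ be given by Lemma 2, and write $L=|\Lambda|$. Then $m\le0.4\varepsilon L$ and $2\beta L_0\le0.02\varepsilon L$. Apply (1) on $\operatorname{aff}\Lambda$ to
$$f(X)=L^{-1}|\Lambda\cap X|\,\mathbf 1_{|\Lambda\cap X|>m}.$$
Since $f\le1$, we have $e^f-1\le2f$. We obtain
$$0.6\varepsilon\le\mathbb E_jf(H_j)\le0.5\varepsilon+0.04\varepsilon,$$
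a contradiction. ∎

## 6 Proof of Theorem 3: controlling lists near capacity

Throughout this section,
$$T=\varepsilon q,\qquad\lambda=\ln q,\qquad\eta=\gamma/20,\qquad A=64/\eta^2,$$
$$\kappa=(1-\gamma)\varepsilon\ln T,\qquad\theta=(1-\eta)\ln T,\qquad\sigma=e^\theta/q=\varepsilon T^{-\eta}.$$
We assume that $\lambda^A\le T\le\sqrt q$, and that $q$ is sufficiently large in terms of $\gamma$. Then $\lambda$ and $T$ are large too. In particular,
$$\kappa+\varepsilon\le(1-\gamma/2)\,\varepsilon\theta.\tag{3}$$
Since $R^*\ln q<\varepsilon\ln T$, Lemma 3 applies with this $\kappa$ at rate $(1-\gamma)R^*$.

### 6.1 The structure of a list

Our first lemma says that a list has small rank, and that its rich lines span even less. Part 1 is the argument of Zyablov and Pinsker [ZP81].

**Lemma 4.** *Let $\Lambda$ be an $\varepsilon$-list of size at most $D$ in a $(\kappa,D)$-spread code.*

1. *The span of $\Lambda$ has rank at most $\lambda/\varepsilon$.*
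2. *For every integer $t\ge\lambda^2$, the lines containing more than $t$ points of $\Lambda$ all lie in one flat of rank at most $\lambda^2/(\varepsilon t)$.*

*Proof.* Let $I\subseteq\Lambda$ be independent of size $d$. Apply (2) on $\operatorname{aff}I$ to $f(X)=\theta|I\cap X|$. Since $\mathbb E_He^f\le(1+\sigma)^d\le e^{\varepsilon d}$, we get
$$\theta\varepsilon d\le(\kappa+\varepsilon)d+\lambda.$$
By (3), $d\le2\lambda/(\gamma\theta\varepsilon)\le\lambda/\varepsilon$.

For part 2, first let $\ell$ be any line. Apply (1) on $\ell$ to $f(X)=\theta\mathbf 1_{X=\ell}$. As $\mathbb P\{\ell\subseteq H\}=q^{-2}$, this gives
$$\mathbb P_j\{\ell\subseteq H_j\}\le(\kappa+\sigma)/\theta\le(1-\gamma/2)\varepsilon .$$
If $H_j$ does not contain $\ell$, it contains at most one point of $\ell$. Hence every $B\subseteq\ell\cap\Lambda$ satisfies
$$\mathbb P_j\{B\cap H_j\ne\emptyset\}\ge|B|\gamma\varepsilon/2.\tag{4}$$

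Choose a maximal sequence $\ell_1,\dots,\ell_s$ of lines with more than $t$ points of $\Lambda$, none contained in the span of its predecessors. We may assume $s\ge1$. Their span $V$ has rank at most $2s$ and contains every such line. Choose $B_i\subseteq\ell_i\cap\Lambda$ of size $t$, disjoint from the span of $\ell_1,\dots,\ell_{i-1}$. Let $f(X)$ be the number of sets $B_i$ that meet $X$.

Condition on the values that the affine function defining $H$ takes on the earlier lines. Then $H$ meets $B_i$ with probability at most $t/q$. Therefore $\mathbb E_He^f\le e^{2st/q}$, and (2) and (4) give
$$st\gamma\varepsilon/2\le2s\kappa+\lambda+2st/q .$$
Both $2\kappa\le2\varepsilon\lambda$ and $2t/q=2t\varepsilon/T$ are at most $t\gamma\varepsilon/8$. So $2s\le8\lambda/(\gamma\varepsilon t)\le\lambda^2/(\varepsilon t)$. ∎

The second lemma bounds the exponential moment. It concerns only point sets, and does not involve the code.

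**Lemma 5.** *Let $M\ge\lambda^5$ and $1\le d\le\lambda/\varepsilon$. Let $G\subseteq\mathbb F_q^k$ be a disjoint union of $M$ independent sets, each of size at most $d$. Suppose that no line contains more than $M/\lambda^3$ points of $G$. Then there is $G'\subseteq G$ with $|G'|\ge(1-\eta)|G|$ and*
$$q\,\mathbb E_H\Big[e^{\theta|G'\cap H|/M}\,\mathbf 1_{|G'\cap H|>M/\lambda}\Big]\le\varepsilon d.\tag{5}$$

We will often use the following fact: a flat of rank $t$ contains at most $tM$ points of a union of $M$ independent sets.

### 6.2 Proof of Theorem 3 from Lemma 5: a peeling argument

Put $\beta=\eta\varepsilon/80$, so that $\beta q/2=\gamma\varepsilon q/3200$, and let
$$L_0=\big\lceil3K_q(\beta q/2)+\lambda^9/\varepsilon\big\rceil .$$
For large $q$ we have $\beta q\ge80$ and, by Proposition 1, $L_0\le q^2/20$. With high probability the code is $(\kappa,L_0)$-spread. We show that such a code has no $\varepsilon$-list of size $L_0$.

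Suppose it has one. Lemma 2 gives an $\varepsilon$-list $\Lambda$ of size $L\in[L_0/2,L_0]$ and a threshold $m\le\eta\varepsilon L$ such that
$$q\,\mathbb E_H\Big[|\Lambda\cap H|\,\mathbf 1_{|\Lambda\cap H|>m}\Big]\le\eta\varepsilon L/2.\tag{6}$$

**Peeling.** Let $I_1$ be a maximal independent subset of $\Lambda$, let $I_2$ be a maximal independent subset of what remains, and so on. The span of $I_a$ contains all later sets, so the sizes are nonincreasing.

Group together the sets with the same value of $\lfloor\log_{1+\eta}|I_a|\rfloor$. Let $G_1,G_2,\dots$ be the unions of the groups, in order, and write $G_{\ge i}=G_i\cup G_{i+1}\cup\cdots$. Suppose group $i$ has $M_i$ sets, the first of which has size $d_i$ and span $V_i$. Then
$$G_{\ge i}\subseteq V_i\qquad\text{and}\qquad M_id_i\le(1+\eta)|G_i|.\tag{7}$$
By Lemma 4, $d_i\le\lambda/\varepsilon\le q$. Hence there are at most $\lambda^2$ groups.

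**Cleaning.** If $M_i<2\lambda^5$, put $G_i'=\emptyset$. This loses at most $2\lambda^6/\varepsilon$ points.

Otherwise, apply part 2 of Lemma 4 with $t=\lfloor M_i/\lambda^3\rfloor$, and delete from $G_i$ the points of the resulting flat. This loses at most $M_i\lambda^2/(\varepsilon t)\le2\lambda^5/\varepsilon$ points. What remains satisfies the hypotheses of Lemma 5 with $M_i$ and $d_i$. Let $G_i'$ be the subset which that lemma provides.

The union $\Lambda'=\bigcup_iG_i'$ satisfies
$$|\Lambda'|\ge(1-\eta)L-2\lambda^8/\varepsilon\ge(1-2\eta)L.\tag{8}$$

**Changing measure.** Define
$$w_i(X)=|G_i'\cap X|\,\mathbf 1_{|G_{\ge i}\cap X|>m}.$$
By (7), this depends only on $V_i\cap X$. The indices $i$ for which the indicator vanishes form a final segment, and the corresponding groups together have at most $m$ points in $X$. Thus
$$|\Lambda'\cap X|-m\ \le\ \sum_iw_i(X)\ \le\ |\Lambda\cap X|\,\mathbf 1_{|\Lambda\cap X|>m}.\tag{9}$$

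Apply (1) on $V_i$ to $f=\theta w_i/M_i$. When $|G_i'\cap H|\le M_i/\lambda$, we have $f\le1$ and so $e^f-1\le2f$. The remaining $H$ contribute at most $\varepsilon d_i$, by (5). Multiplying by $M_i/\theta$ and using (3) and (7),
$$\begin{aligned}\mathbb E_jw_i(H_j)&\le\frac{\kappa+\varepsilon}{\theta}M_id_i+2q\,\mathbb E_Hw_i(H)\\&\le(1-\gamma/2)(1+\eta)\,\varepsilon|G_i|+2q\,\mathbb E_Hw_i(H).\end{aligned}$$

Now sum over $i$. Since $\Lambda'$ is an $\varepsilon$-list, (6), (8) and (9) give
$$(1-3\eta)\varepsilon L\le(1-\gamma/2)(1+\eta)\varepsilon L+\eta\varepsilon L .$$
This forces $\gamma/2\le5\eta$, contradicting $\eta=\gamma/20$. Theorem 3 follows, given Lemma 5. ∎

### 6.3 Proof of Lemma 5: large sections are rare

Put
$$r=\left\lceil\frac{6\lambda}{\eta\ln T}\right\rceil,\qquad s=\frac{M}{2r\lambda},\qquad\rho=\lambda^{-4r}.$$
Since $\ln T\le\lambda/2$, we have $9\le r\le7\lambda/(\eta\ln T)\le\lambda$. Using $T\ge\lambda^A$, we also have
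$$2\lambda^2\le T^{\eta/2}\qquad\text{and}\qquad\lambda^{9r}\le q^\eta.\tag{10}$$
Moreover $s\ge4$, and every line contains at most $s/4$ points of $G$.

**Step 1: the moment, given a tuple.** We claim that every independent set $J$ of size $t$ satisfies
$$\mathbb E_H\Big[\mathbf 1_{J\subseteq H}\,e^{\theta|G\cap H|/M}\Big]\le3\sigma^t.\tag{11}$$
Write $G=I_1\cup\dots\cup I_M$. By convexity, $e^{\theta|G\cap H|/M}$ is at most the average of the $e^{\theta|I_a\cap H|}$. The set $J$ extends to an independent set by adding all but at most $t$ points of $I_a$. So the term for $I_a$ has expectation at most $q^{-t}e^{\theta t}(1+\sigma)^d$. Since $\sigma d\le\lambda T^{-\eta}\le1$, this proves (11).

**Step 2: choosing $G'$.** This step adapts the sampling argument of Katz and Trevisan [KT00]. Let $Y$ contain each point of $G$ independently with probability $p=\eta/(2M)$, and put
$$G'=\{x\in G:\mathbb P\{x\in\operatorname{aff}Y\}<1/2\}.$$
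Since $|G\cap\operatorname{aff}Y|\le M|Y|$, we have $|G\setminus G'|\le2Mp|G|=\eta|G|$.

For $x\in G'$, call $X\subseteq G$ a *recovery set* for $x$ if
$$|X|\le rM\qquad\text{and}\qquad\mathbb P\{x\in\operatorname{aff}(X\cap Y)\}\ge\rho.$$
Disjoint recovery sets succeed independently, so a disjoint family has at most $1/\rho$ members. Let $N_x$ be the union of a maximal disjoint family. Then $|N_x|\le rM/\rho$, and every recovery set for $x$ meets $N_x$.

Call an ordered triple $(x,y,y')$ *special* if it is independent, $x\in G'$, and $y,y'\in N_x$. There are at most $Md\,(rM/\rho)^2$ special triples.

**Step 3: a dichotomy.** Suppose that $S=G'\cap H$ has more than $M/\lambda$ points. We claim that $H$ contains either

- (a) at least $(M/2\lambda)^r$ independent ordered $r$-tuples from $G$, or
- (b) at least $s^3/16$ special triples.

Suppose first that, for each $1\le t\le r$, every flat of rank $t$ contains fewer than $t|S|/(2r)$ points of $S$. Then an independent $r$-tuple can be built with at least $|S|/2$ choices at each step, and (a) holds.

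Otherwise, let $F$ be a flat of least rank $t\in[1,r]$ with $|S\cap F|\ge t|S|/(2r)$. By minimality,
$$|S\cap(F\setminus F')|\ge|S|/(2r)\ge s\qquad\text{for every flat }F'\subsetneq F,\tag{12}$$
including the empty flat. In particular $S\cap F$ spans $F$, so $F\subseteq H$.

Fix $x\in S\cap F$. We show that $|N_x\cap F|>s/2$. If not, then by (12) the set $X=(G\cap F)\setminus N_x$ has at least $s/2$ points outside every proper subflat of $F$. Couple $Y$ so that it contains the union of $r$ independent samples of $G$, each taken at rate $p/r$, and reveal these one at a time. Until the sampled points of $X$ span $F$, each sample increases their rank with probability at least
$$1-e^{-ps/(2r)}\ge\frac{ps}{4r}=\frac{\eta}{16r^2\lambda}\ge\lambda^{-4}.$$
So $X\cap Y$ spans $F$ with probability at least $\rho$. Since $|X|\le rM$, the set $X$ is a recovery set for $x$ that misses $N_x$. This is a contradiction.

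Now there are at least $s$ choices of $x\in S\cap F$. For each, there are at least $s/4$ choices of $y\in N_x\cap F$ other than $x$. There are then at least $s/4$ choices of $y'\in N_x\cap F$ off the line through $x$ and $y$. This gives (b).

**Step 4: summing.** In each case, bound the indicator of the event by the number of relevant tuples in $H$ divided by the guaranteed number. Then apply (11) to each tuple.

By (10), case (a) contributes to the left side of (5) at most
$$q\left(\frac{2\lambda}{M}\right)^r(Md)^r\cdot3\sigma^r\le3q\,(2\lambda^2T^{-\eta})^r\le3q\,T^{-\eta r/2}\le3q^{-2}\le\frac{\varepsilon d}2 .$$
Case (b) contributes at most
$$q\cdot\frac{16}{s^3}\cdot Md\left(\frac{rM}{\rho}\right)^2\cdot3\sigma^3=384\,r^5\lambda^{8r+3}\,q\sigma^3d\le\lambda^{9r}q\sigma^3d .$$
Because $T\le\sqrt q$, we have $q\sigma^3=\varepsilon T^{2-3\eta}/q\le\varepsilon q^{-3\eta/2}$. By (10), case (b) therefore contributes at most $q^{-\eta/2}\varepsilon d\le\varepsilon d/2$. This proves (5). ∎

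## 7 Conclusion and future work

For $q=\Theta(\varepsilon^{-b})$ with $1<b<2$, linear codes need polynomially longer lists than general codes. The exponent is set by incidences in the plane over the field, and random linear codes meet the planar bound at any fixed fraction below one of the capacity.

Several cases remain open. We have evaluated $K_q$ only for prime fields and for fields with a subfield of the right size. Corollary 1 covers the whole range $1/\varepsilon\lesssim q\le1/\varepsilon^2$, but our matching bound near capacity for prime fields stops a polylogarithmic factor short of each end. We also have no tight bound at radius $1-1/q-\delta$ for $q^{-3/2}\ll\delta\ll q^{-1}$.

Finally, Theorem 3 concerns ordinary list decoding, and Lemma 3 needs a very large block length. It would be useful to have an average-radius version, and a version for block lengths polynomial in $1/\varepsilon$.

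## Appendix A: Proof of Proposition 1

**Upper bounds.** Write $K=K_q(T)$. Two lines meet at most once, so $KT(T-1)\le q^2$, and hence $K\le2q^2/T^2$. This also proves part 2 when $T\le4$. For prime $q$ and $T\ge4$, Theorem 1 gives $TK/2\le3(Kq)^{2/3}+q$. So $K\lesssim q^2/T^3+q/T$, and the first term dominates when $T\le\sqrt q$.

**Grids.** We adapt the grid of Elekes [Ele02] to an arbitrary field $\mathbb F_q=\mathbb F_p(\xi)$. For real $1\le N<q$, choose $i$ with $p^i\le N<p^{i+1}$, and put
$$Q(N)=\Big\{\sum_{j\le i}c_j\xi^j\ :\ c_0,\dots,c_{i-1}\in\mathbb F_p,\ \ c_i\in\{0,\dots,\lfloor N/p^i\rfloor-1\}\Big\}.$$
Then $N/2\le|Q(N)|\le N$ and $|Q(N)+Q(N)|\le2N$. Comparing degrees and top coefficients shows that $Q(N)Q(N')\subseteq Q(NN')$ whenever $NN'<q$.

Let $B=Q(2T)$ and $Y=Q(q/(4T))$. Let $X=Q(q/(8T^2))$ if $8T^2\le q$, and $X=\{0\}$ otherwise. In both cases $BX\subseteq Y$. Take the lines $y+ax=v$ with $a\in B$ and $v\in Y+Y$. There are at most $q$ of them, and each point of $X\times Y$ lies on $|B|\ge T$ of them. Finally, $|X||Y|\ge q^2/(128T^3)$.

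**Subfields.** Take the $q$ lines $y=ax+a^s$ for $a\in\mathbb F_q$. Any two of them meet. A point lies on at most $s$ of them, since $a^s+ax-y$ has degree $s$ in $a$. The map $a\mapsto a^s+ax$ is $\mathbb F_s$-linear, so a point on two of the lines is on exactly $s$. The number of such points is $\binom q2/\binom s2\ge q^2/s^2$. ∎

## Appendix B: Proof of Proposition 2

Let $N=c_1/\delta^2$, where $c_1$ is a small constant fixed below. By taking $c$ small enough we ensure that $N\ge q^3$. Choose $t\ge2$ with $q^{t+1}\le N<q^{t+2}$, and put $s=\lfloor N/q^{t+1}\rfloor<q$. Take disjoint sets $U_1,\dots,U_s\subseteq\mathbb F_q^t$, each of size $M=\lfloor q^t/s\rfloor\ge q$.

Let $g:\mathbb F_q^t\to\mathbb F_q$ be a uniformly random function. For $i\le s$ and an affine function $\ell$ on $\mathbb F_q^t$, put
$$Z_{i,\ell}=|\{y\in U_i:g(y)=\ell(y)\}|-M/q .$$
This is a centered binomial variable with variance $w\ge M/(2q)\ge1/2$ and fourth moment at most $5w^2$. By Hölder's inequality its positive part has mean at least $\sqrt{w/20}$. The Paley–Zygmund inequality then shows that $Z_{i,\ell}\gtrsim\sqrt{M/q}$ with probability at least $1/80$. Fix $g$ for which this holds for $\gtrsim sq^{t+1}\gtrsim N$ pairs $(i,\ell)$.

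Define $\phi$ on $\mathbb F_q\times\mathbb F_q^t\times\mathbb F_q^s$ by
$$\phi(a_0,a,v)=v_i+a_0\,g(a/a_0)\qquad\text{if }a_0\ne0\text{ and }a/a_0\in U_i,$$
and by $\phi=0$ elsewhere. To the pair $(i,\ell)$ associate the linear form that equals $v_i+a_0\ell(a/a_0)$ when $a_0\neq0$. Distinct pairs give distinct forms.

Fix $(a_0,a)$. Unless $a_0\ne0$ and $a/a_0\in U_i$, this form agrees with $\phi$ for exactly a $1/q$ fraction of the $v$. So its overall agreement with $\phi$ is
$$\frac1q+\Big(1-\frac1q\Big)\frac{Z_{i,\ell}}{q^t}.$$
For the chosen pairs this is at least $1/q+c_2/\sqrt N$, with $c_2>0$ absolute. Take $c_1=c_2^2/4$, so that the agreement is at least $1/q+2\delta$. Lemma 1 with $\alpha=1/q+\delta$ completes the proof. ∎
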